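# The Resolution Limit of Model-free Sign Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free sign estimation replaces sign errors, which cannot be observed, with sign disagreements between replicates. It assumes that each measurement has the correct sign at least half of the time. With one validation replicate, the replacement can be off by a factor of two. We ask how accurate it can be made with $R$ validation replicates of $n$ parameters. When $R\to\infty$ and $\log R=o(\log n)$, the answer is governed by

$$h=\frac{\log R}{\pi R}+\frac{1}{\sqrt{R\log n}}.$$

The minimax error in estimating the type S error rate is $(1+o(1))\,b_*h/2$, where $b_*\approx0.2802$ is Bernstein's constant. We also give a method that controls the type S error proportion in finite samples. In a benchmark model, it falls short of an oracle's number of discoveries by an explicit multiple of $nh$, and no valid cutoff rule achieves a smaller multiple. Both results hold for every relative size of the two terms in $h$.

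## 1 Introduction

Suppose that a screening has proposed a sign for each of $n$ treatment effects, and that $R$ further measurements of each effect are available to check the proposals. A wrong sign is called a type S error. Loper and Regier (2022) showed that these errors can be controlled without a noise model. They call a measurement $q$-faithful if its sign is correct with probability at least $q$, and they use $q=1/2$ in their applications. Their Sort, Select, Estimate (SSE) method then bounds the number of errors by twice the number of disagreements with one validation replicate.

This bound is often loose. In their simulations a target of 10% yields error proportions of about 3% or less, and they suggest that such slack may be inherent to model-free inference. Merging several replicates into one does not remove it. A majority vote is faithful, but SSE still doubles its disagreements. An average need not be faithful at all: if each replicate equals $1$ or $-R$ with equal probability, the average is positive with probability $2^{-R}$.

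In this article, we ask how accurately the whole pattern of agreement among faithful replicates can measure sign error. Faithfulness allows the accuracy to vary with both the parameter and the replicate. Although there are $nR$ unknown accuracies, the question has an asymptotically exact answer in terms of

$$L=\frac{\log R}{\pi}+\sqrt{\frac{R}{\log n}},\qquad h=\frac LR. \tag{1}$$

We first replace the disagreement indicator in SSE by a proxy obtained from a linear program (Section 3). We then show that the data resolve the distribution of accuracies at scale $h$ and no finer (Section 4). This gives the minimax risk for estimating the error rate, the quantity needed to compare two experimental protocols. It also gives the exact number of discoveries, to first order, that a valid cutoff must give up. We solve the estimation problem exactly for two to five replicates (Section 5) and close with limitations (Section 6).

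## 2 Related work

Accuracy estimation without ground truth has a long history. Dawid and Skene (1979) and Bonald and Combes (2017) assume that each rater's accuracy is constant across items. Faithfulness imposes no such structure.

A second literature lets accuracy vary across items but takes each item's replicates to be identically distributed. Ushio, Ishida and Sugiyama (2025) bound the bias of the plug-in error estimate by $\sqrt{\pi/(2R)}$. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate a population of binomial parameters at rates $1/R$ and $1/\sqrt{R\log n}$, in different regimes. The preprint arXiv:2612.48663 gives minimax rates for threshold functionals of such a population. These rates concern binomial mixtures, and their upper bounds do not cover faithful replicates of unequal accuracy. Our results cover that larger model and identify the leading constants.

Approximation of $|x|$ was used for functional estimation by Lepski, Nemirovski and Spokoiny (1999). For the $\ell_1$ norm of Gaussian means, Cai and Low (2011) found a sharp risk involving $b_*$ when the means are bounded. For unbounded means, the case analogous to the second term of $h$, they found the rate but not the constant.

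Our proofs borrow several tools. The duality between linear estimators and pairs of priors is developed by Polyanskiy and Wu (2019). Generating functions on tangent discs, mapped conformally to a strip, appear in work on population recovery (De, O'Donnell and Servedio, 2017; Polyanskiy, Suresh and Wu, 2017). There the discs are nested. Here they touch externally, and the cusp between them produces the logarithm in (1). We also use Faber polynomials, Beurling's majorant (Vaaler, 1985), and the subharmonic averaging behind Levinson's log-log theorem.

## 3 The LP-SSE method

### 3.1 Input

As in SSE, proposal measurements supply an ordering of the parameters and signs $c_1,\dots,c_n\in\{-1,1\}$. We condition on the proposals and number the parameters in that order. The validation measurements are $X_i^{(1)},\dots,X_i^{(R)}$.

**Definition 1.** A *faithful configuration* consists of nonzero parameters $\theta_i$ and mutually independent nonzero measurements $X_i^{(r)}$ such that $\mathbb P(\operatorname{sign}X_i^{(r)}=\operatorname{sign}\theta_i)\ge1/2$ for all $i$ and $r$.

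We study two quantities:

$$V_k=\frac1k\sum_{i\le k}\mathbb I(c_i\ne\operatorname{sign}\theta_i),\qquad \tau=\frac1{nR}\sum_{i,r}\mathbb P(\operatorname{sign}X_i^{(r)}\ne\operatorname{sign}\theta_i).$$

The first is the type S error proportion of the first $k$ proposals, with $V_0=0$. The second is the type S error rate of the measurements. The user supplies a target $\beta\in(0,1)$ and a failure probability $\alpha\in(0,1)$.

### 3.2 Inner workings

Let $Z_i=c_i\sum_r\operatorname{sign}X_i^{(r)}$. A *proxy* is a real function $g$ on $\{-R,-R+2,\dots,R\}$.

**Definition 2.** For an integer $t$ with $|t|\le R$, let $Q_t$ be the law of $t$ plus a sum of $R-|t|$ independent fair signs. Write $Q_tg$ for the mean of $g$ under $Q_t$, and put $\Delta_g(t)=Q_tg-\mathbb I(t\le0)$.

**Algorithm 1 (LP-SSE).**

1. Among proxies with $\Delta_g(t)\ge0$ for all $t$, choose $g$ to minimize
$$\sum_{t=0}^R\Big(1+\frac t{\sqrt{LR}}\Big)\{\Delta_g(t)+\Delta_g(-t)\}+\frac{R^2}{\sqrt n}\|g\|_\infty. \tag{2}$$
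2. For each $k$, set $U_k=k^{-1}\{\sum_{i\le k}g(Z_i)+\|g\|_\infty\sqrt{2n\log(1/\alpha)}\}$.
3. Let $k^*$ be the largest $k$ with $U_k\le\beta$, or $0$ if there is none.
4. Report the signs $c_1,\dots,c_{k^*}$.

Step 1 is a linear program of size $O(R)$, and $g\equiv1$ is always feasible.

To estimate $\tau$, we instead choose $g$ to minimize

$$\max_{|t|\le R}\big|Q_tg-|t|\big|+\|g\|_\infty/\sqrt n, \tag{3}$$

and report $\hat\tau=\frac12-\frac1{2nR}\sum_ig(Z_i)$.

## 4 Analysis of error assessment and control

We first reduce faithful measurements to the laws $Q_t$.

**Lemma 1.** *In a faithful configuration, there are random integers $t_i$ such that $Z_i$ has conditional law $Q_{t_i}$, and $t_i\le0$ whenever $c_i\ne\operatorname{sign}\theta_i$. They satisfy*

$$\tau=\frac12-\frac1{2nR}\sum_i\mathbb E|t_i|.$$

*If $\Delta_g\ge0$, then $kV_k\le\sum_{i\le k}\mathbb Eg(Z_i)$ for every $k$.*

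Taking $R=1$ and $g(z)=2\,\mathbb I(z=-1)$ recovers Lemma 1 of Loper and Regier for $q=1/2$.

Except in Section 5, limits are taken with $R\to\infty$ and $\log R/\log n\to0$. Thus $L\to\infty$, $h\to0$, and every negative power of $n$ is eventually smaller than every power of $1/R$. The *spectrum* of a function is the support of its Fourier transform, in angular frequency. For a vector $w$ indexed by $-R,\dots,R$, write $wQ=\sum_tw(t)Q_t$.

The next two lemmas say that frequencies in $t$ below $1/L$ can be estimated and that higher frequencies cannot be detected.

**Lemma 2.** *Let $F$ be real, with $F''(x)=\int e^{iyx}\nu(dy)$ for a finite complex measure $\nu$ of compact support in $(-1,1)$. There are $C,\kappa>0$ such that, for large $R$, some proxy satisfies $\|g\|_\infty\le n^{1/2-\kappa}$ and*

$$|Q_tg-F(t/L)|\le CL^{-1}(1+|t|/L)^{-2}\qquad(|t|\le R).$$

**Lemma 3.** *Let $u$ be a real Schwartz function whose spectrum is compact and disjoint from $[-1,1]$. There is $\kappa>0$ such that, for large $R$, some real vector $w$ satisfies $\sum_tw(t)=0$, $\|wQ\|_1\le n^{-1/2-\kappa}$ and, uniformly in $t$,*

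$$\big|w(t)-\{1+\mathbb I(t=0)\}u(t/L)\big|\le o(1)(1+|t|/L)^{-3}.$$

Bernstein's constant $b_*$ is the least uniform distance on $\mathbb R$ from $|x|$ to an entire function of exponential type at most one. By Bernstein's theorem, the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $R$ is asymptotic to $b_*/R$ (Bernstein, 1913, 1938).

**Theorem 1.** *With the infimum over all estimators and the supremum over all faithful configurations,*

$$\inf_{\tilde\tau}\ \sup\ \mathbb E|\tilde\tau-\tau|=(1+o(1))\,\frac{b_*}2\left(\frac{\log R}{\pi R}+\frac1{\sqrt{R\log n}}\right).$$

*The estimator defined by (3) attains this risk.*

We next consider discoveries. Call a data-dependent cutoff $\hat k$ *valid* if $\mathbb P(V_{\hat k}>\beta)\le\alpha$ in every faithful configuration.

To measure power, we use a benchmark in which proposals worsen along the list. Let $\phi$ be continuous and positive on $[0,1]\times[-1,1]$, with each $\phi(s,\cdot)$ a probability density. Draw independent $a_i\sim\phi(i/n,\cdot)$ and set $\theta_i=c_ia_i$. Given $a_i$, the measurements of parameter $i$ are i.i.d. signs with mean $c_ia_i$.

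The error probability at depth $s$ is $v(s)=\int_{-1}^0\phi(s,a)\,da$. Assume that $v$ is nondecreasing and that $v(0)<\beta<\int_0^1v$. Then $\int_0^sv=\beta s$ has a unique positive solution $s_*$, and $v(s_*)>\beta$. An oracle who knows the true signs stops at about $ns_*$. Put

$$A=\frac{\pi\int_0^{s_*}\phi(s,0)\,ds}{v(s_*)-\beta}.$$

**Theorem 2.**

1. *The LP-SSE cutoff $k^*$ is valid for every $n\ge2$ and $R\ge1$.*
2. *In the benchmark, $\mathbb P\{k^*\ge n(s_*-xh)\}\to1$ for every $x>A$.*
3. *In the benchmark, every sequence of valid cutoffs satisfies $\limsup\mathbb P\{\hat k\ge n(s_*-xh)\}\le\alpha$ for every $x<A$.*

**Remark 1.** In the benchmark, the disagreement proportion with a majority vote converges to the true error proportion. SSE applied to that vote therefore stops where the error proportion reaches $\beta/2$, and loses a constant fraction of the oracle's discoveries. LP-SSE loses only $(A+o(1))nh$ discoveries.

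**Remark 2.** Suppose that each parameter's replicates are known to be identically distributed. The mean of a proxy is then an arbitrary polynomial of degree at most $R$ in $a=\mathbb EZ_i/R$, while the error rate is $(1-|a|)/2$. The least worst-case bias for $\tau$ is thus asymptotic to $b_*/(2R)$. For very large $n$, assuming only faithfulness multiplies this by $(\log R)/\pi$. The benchmark replicates are in fact identically distributed, so part 3 shows that the logarithm must be paid even then.

**Remark 3.** The value $q=1/2$ is critical. For fixed $q>1/2$, a majority vote is wrong with probability exponentially small in $R$. For $q<1/2$, accuracies $q$ and $1-q$ with opposite true signs can give identical data, so $\tau$ cannot be estimated consistently.

## 5 Exact results for few replicates

Let $D_R=\min_g\max_{|t|\le R}|Q_tg-|t||$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial in the $R$ signs whose sum is $Z_i$. It depends only on $Z_i$, so it is a proxy.

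**Proposition 1.** *For fixed $R$, the minimax risk for $\tau$ tends to $D_R/(2R)$ as $n\to\infty$. The first values are as follows.*

| $R$ | Optimal proxy | $D_R$ | Limiting risk |
|---|---|---|---|
| 2 | $\frac12+\sigma_2$ | $1/2$ | $1/8$ |
| 3 | $\frac12+\sigma_2$ | $1/2$ | $1/12$ |
| 4 | $\frac12+\sigma_2-3\sigma_4$ | $1/2$ | $1/16$ |
| 5 | $\frac{25}{42}+\frac{17}{21}\sigma_2-\frac67\sigma_4$ | $25/42$ | $5/84$ |

For example, take three replicates, as in the L1000 study of Loper and Regier. If $d$ is the expected sign disagreement proportion averaged over the three pairs, the second row gives $d-1/6\le\tau\le d$. No estimator can guarantee a narrower interval.

## 6 Discussion

The factor of two in SSE is not an unavoidable cost of model-free inference. The unavoidable cost is a loss of resolution of size $h$. Its two sources, unequal replicates and a finite number of parameters, add exactly to leading order. Once $\log n$ greatly exceeds $R/\log^2R$, screening more parameters no longer improves the resolution.

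Three limitations remain. First, the sharp constants are asymptotic in $R$, and $\log R$ grows slowly. For small $R$, one should evaluate the linear programs directly. We have not studied their performance on data.

Second, we assume independence across parameters. Lemma 1 and the lower bounds remain applicable in models that allow dependence, but the concentration steps would need to be replaced.

Third, Theorem 2 compares rules that cut a given list. It does not cover rules that use validation data to discard individual entries, such as Selective SeqStep (Barber and Candès, 2015).

## References

- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Bernstein, S. N. (1913). Sur la meilleure approximation de $|x|$ par des polynômes de degrés donnés. *Acta Math.* 37.
- Bernstein, S. N. (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2.
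- Bonald, T. and Combes, R. (2017). A minimax optimal algorithm for crowdsourcing. arXiv:1606.00226.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.* 28.
- De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- *Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates.* arXiv:2612.48663.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Loper, J. and Regier, J. (2022). Model-free sign estimation for high-throughput screenings. arXiv:2208.01745.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
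- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Ushio, R., Ishida, T. and Sugiyama, M. (2025). Practical estimation of the optimal classification error with soft labels and calibration. arXiv:2505.20761.
- Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

# Supplementary Material

## A Proofs

Constants $c,C>0$ may change from line to line but do not depend on $n$ or $R$. Lemmas 4–6 are stated and proved at the end.

Let $K=\{|1+z|\le1\}\cup\{|1-z|\le1\}\subset\mathbb C$. A nonzero $z$ lies in $K$ exactly when $|\operatorname{Re}(1/z)|\ge1/2$. For a vector $w$, put

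$$W_+(z)=\sum_{t\ge0}w(t)(1+z)^t,\qquad W_-(z)=\sum_{t>0}w(-t)(1-z)^t,$$

and let $\epsilon_k$ be the mass of $wQ$ at $2k-R$. Taking expectations of $\prod_r(1+zY_r)$, where the $Y_r$ are the signs that generate $Q_t$, gives

$$W_+(z)+W_-(z)=\sum_{k=0}^R\epsilon_k(1+z)^k(1-z)^{R-k}. \tag{4}$$

### Proof of Lemma 1

A sign that is correct with probability $p\ge1/2$ can be generated by revealing the truth with probability $2p-1$ and otherwise tossing a fair coin. Let $t_i$ be $c_i\operatorname{sign}\theta_i$ times the number of revelations for parameter $i$. The first assertions follow. If $\Delta_g\ge0$, then $\mathbb Eg(Z_i)\ge\mathbb P(t_i\le0)\ge\mathbb I(c_i\ne\operatorname{sign}\theta_i)$. ∎

### Proof of Lemma 2

Choose $0<\lambda<\lambda_0<\lambda_1<\lambda_2<1$ with $\nu$ supported in $[-\lambda,\lambda]$. Put

$$\kappa=(1-\lambda_2^2)/4,\qquad \eta=n^{-1/2+\kappa},\qquad \omega(t)=(1+|t|/L)^{-2}.$$

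It suffices to prove that

$$\sum_t|w(t)|\omega(t)\le1\ \text{ and }\ \|wQ\|_1\le\eta\quad\Longrightarrow\quad\Big|\sum_tw(t)F(t/L)\Big|\le C/L. \tag{5}$$

Indeed, homogeneity then bounds $\sum_tw(t)F(t/L)$, for every $w$, by $(C/L)\{\sum|w|\omega+\|wQ\|_1/\eta\}$. This is the support function of the compact convex set of vectors $Q_tg+r(t)$ with $\|g\|_\infty\le C/(L\eta)$ and $|r(t)|\le C\omega(t)/L$. Hence $F(\cdot/L)$ belongs to that set, which proves the lemma.

Fix $w$ as in (5). For large $R$ we have $\|w\|_1\le R^2$.

*Step 1: joining $W_+$ and $W_-$.* Split the right side of (4) into $E_+$, containing the terms with $k\ge R/2$, and $E_-$, containing the rest. Define the polynomial

$$G=W_+-E_+=E_--W_-.$$

If $\operatorname{Re}z\le0$, then $|1+z|\le|1-z|$, so $|E_+(z)|\le\eta|1-z^2|^{R/2}\le\eta e^{R|z|^2/2}$. The same bound holds for $E_-$ when $\operatorname{Re}z\ge0$.

Let $y_1=\min\{1,\lambda_2\sqrt{\log n/R}\}$. For $|z|\le y_1$, these bounds are at most $n^{-\kappa}$. In that disc, therefore, $G$ is within $n^{-\kappa}$ of $W_+$ on the left half and of $-W_-$ on the right half. It follows that $|G|\le2R^2e^{R/2}$ throughout the disc, and $|G|\le2R^2$ on its intersection with $K$.

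*Step 2: a crude bound in the cusp.* Write $1/z=\xi+i(\sigma+1/y_1)$, and consider the half-strip $|\xi|<1/2$, $\sigma>0$. The subharmonic function $\log\{|G|/(2R^2)\}$ is bounded above there. It is at most $0$ on the sides and at most $R/2$ on the base. The harmonic measure of the base is $\frac2\pi\arctan(\cos\pi\xi/\sinh\pi\sigma)$. Consequently,

$$\log\frac{|G|}{2R^2}\le\frac R{\pi\sinh\pi\sigma}\le1\qquad\text{when }\sigma\ge\frac{\log R}\pi.$$

The lower half-strip is treated in the same way.

If $z\notin K$ and $|z|\le\lambda_1/L$, then for large $R$,

$$|\operatorname{Im}(1/z)|\ge\frac L{\lambda_1}-\frac12\ge1+\frac L{\lambda_2}\ge\frac1{y_1}+\frac{\log R}\pi.$$

Also $\lambda_1/L\le y_1$. Hence $|G|\le R^3$ on the whole disc $|z|\le\lambda_1/L$.

*Step 3: improving the bound.* Let $|\zeta|\le\lambda_1$ and $x=|\operatorname{Re}\zeta|$. If $\operatorname{Re}\zeta\le-1/L$, then $|1+\zeta/L|^2\le1-x/L$. Therefore

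$$|W_+(\zeta/L)|\le\sup_{s\ge0}(1+s)^2e^{-sx/2}\le Cx^{-2}.$$

The same holds for $W_-$ if $\operatorname{Re}\zeta\ge1/L$. Thus $|G(\zeta/L)|\le Cx^{-2}$ when $x\ge1/L$.

The remaining strip has area at most $4/L$, and on it $\log|G|\le3\log R\le3\pi L$. The area integral of $\log^+|G(\zeta/L)|$ over $|\zeta|\le\lambda_1$ is therefore bounded. The sub-mean value inequality gives $|G|\le C$ on $|z|\le\lambda_0/L$. Cauchy's estimate then gives $|G'|\le CL$ on $|z|\le\lambda/L$.

*Step 4: the Fourier transform of $w$.* For $|y|\le\lambda/L$, let $z_+=e^{iy}-1$ and $z_-=1-e^{-iy}$. Then $|z_\pm|\le|y|$ and $|z_+-z_-|\le y^2$. We have

$$\hat w(y):=\sum_tw(t)e^{iyt}=W_+(z_+)+W_-(z_-)=G(z_+)-G(z_-)+\mathcal E(y),$$

where $\mathcal E(y)=E_+(z_+)+E_-(z_-)$. By Step 3, $|G(z_+)-G(z_-)|\le CLy^2$.

Each term of $\mathcal E$ is $\epsilon_k$ times $e^{\pm i(R-j)y}(2-e^{\pm iy})^j$ for some $j\le R/2$. Since $1\le|2-e^{iy}|^2\le1+2y^2$, differentiation gives $|\mathcal E''(y)|\le R^2\eta e^{Ry^2/2}\le1$. Hence

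$$|\hat w(y)-\hat w(0)-y\hat w'(0)|\le CLy^2. \tag{6}$$

Because $Q_t$ has mass one and mean $t$, we also have $|\hat w(0)|\le\eta$ and $|\hat w'(0)|\le R\eta$. Finally,

$$F(x)=F(0)+F'(0)x-\int\frac{e^{iyx}-1-iyx}{y^2}\,\nu(dy).$$

Substitute $x=t/L$, sum against $w$, and apply (6). The result is at most $CR\eta+C/L$ in absolute value, which proves (5). ∎

### Proof of Lemma 3

Write $u=\operatorname{Re}\tilde u$, where $\tilde u(x)=\int\psi(y)e^{-iyx}dy$ and $\psi$ is smooth with support in $[\gamma,\gamma']$ for some $\gamma>1$. We construct a complex vector for $\tilde u$ and then take its real part.

Fix $\gamma_1\in(1,\gamma)$ and put

$$r_1=n^{\gamma_1^2/(2R)},\qquad y_1=\sqrt{r_1^2-1},\qquad\rho=r_1(1-3/R).$$

Then $\rho^R\ge cn^{\gamma_1^2/2}$, so $\rho>1$ for large $R$. The inequality $(e^x-1)^{-1/2}\ge x^{-1/2}-1$ gives $1/y_1\ge\gamma_1^{-1}\sqrt{R/\log n}-1$.

*Step 1: moving a pole.* Let $p=iy/L$ with $y\in[\gamma,\gamma']$. We construct a rational function $H_p$ such that, uniformly in $y$:

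- **(a)** $H_p$ is analytic and bounded by $n^{o(1)}$ on both discs $|1\pm z|\le\rho$;
- **(b)** $|H_p(z)-1/(p-z)|\le R^{-4}$ on $K$.

If $|p|\ge y_1$, take $H_p(z)=1/(p-z)$, which is bounded by $R$ on those discs.

Otherwise,

$$0<\frac Ly-\frac1{y_1}\le1+\frac{\log R}{\pi\gamma}-\Big(\frac1{\gamma_1}-\frac1\gamma\Big)\sqrt{\frac R{\log n}}. \tag{7}$$

This forces $\log n\ge cR/\log^2R$. Thus $d=\lceil R^{1/\gamma_1}\rceil$ satisfies $d=o(R)$ and $d\log R=o(\log n)$. With the degree-$d$ polynomial $P$ of Lemma 4, set

$$m(z)=\frac{iy_1z}{iy_1-z},\qquad H_p(z)=\frac{1-P(m(z))/P(m(p))}{p-z}.$$

The singularity at $p$ is removable, so the only pole is $iy_1$. Since $1/m(z)=1/z-1/(iy_1)$, the map $m$ preserves $K$. Moreover, $m(p)=iv$ with $1/v=L/y-1/y_1$. By (7) and Lemma 4,

$$|P(m(p))|\ge\exp(2e^{-\pi}dR^{-1/\gamma})-11d\ge\exp(R^c).$$

On $K$ we have $|P(m(z))|\le11d$ and $|p-z|\ge cL^{-2}$. This proves (b).

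For (a), one of the two radii $\rho$ and $r_1(1-1/R)$ differs from $|1+p|=|1-p|$ by at least $r_1/R$. On the circles of that radius centered at $\pm1$, both $|p-z|$ and $|iy_1-z|$ are at least $r_1/R$. Hence $|m(z)|\le2Rr_1$ there. The maximum principle outside a unit disc gives $|P(\zeta)|\le11d(1+|\zeta|)^d$ for all $\zeta$. So on these circles,

$$|H_p|\le R\{1+11d(1+2Rr_1)^d\}=n^{o(1)}.$$

The maximum principle inside the circles proves (a).

*Step 2: the vector.* Let $H=\int\psi(y)H_{iy/L}\,dy$. Expand it in the two discs as

$$H(z)=\sum_{t\ge0}\alpha_t^+(1+z)^t,\qquad H(z)=-\sum_{t\ge0}\alpha_t^-(1-z)^t.$$

Set $w(\pm t)=\alpha_t^\pm$ for $1\le t\le R$, and $w(0)=\alpha_0^++\alpha_0^-$. By (b), Cauchy's estimate, and the geometric expansions of $1/(p-z)$,

$$\alpha_t^\pm=\int\psi(y)(1\pm iy/L)^{-t-1}dy+O(R^{-4}).$$

The integral is bounded, and it equals $\tilde u(\pm t/L)+o(1)$ uniformly for bounded $t/L$. For $t\ge4$, four integrations by parts bound it by $C(L/t)^4$. Since $\tilde u$ is Schwartz, the required approximation of $w$ follows.

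*Step 3: the vector is nearly undetectable.* By (a), $|\alpha_t^\pm|\le M\rho^{-t}$ with $M=n^{o(1)}$. For real $b$, put $x=\sqrt{1+b^2}/\rho$, and evaluate the left side of (4) at $z=ib$.

If $x\ge1-1/R$, summing its terms gives the bound $2M\sum_{t\le R}x^t\le CMRx^R$. If $x<1-1/R$, both full series converge and their sum is zero. Summing the omitted terms then gives $2M\sum_{t>R}x^t\le2MRx^R$.

Dividing (4) by $(1-ib)^R$ yields

$$\Big|\sum_k\epsilon_k\Big(\frac{1+ib}{1-ib}\Big)^k\Big|\le CMR\rho^{-R}.$$

The fraction ranges over the unit circle except for $-1$, so each $|\epsilon_k|$ obeys the same bound. Therefore $\|wQ\|_1\le n^{-\gamma_1^2/2+o(1)}$.

Finally, subtract $\sum_tw(t)=\sum_k\epsilon_k$ from $w(0)$. This makes the total zero, changes $w(0)$ by $o(1)$, and at most doubles $\|wQ\|_1$. Since $\gamma_1>1$, the lemma follows. ∎

### Proof of Theorem 1

By Lemma 1 and independence, the risk of $\hat\tau$ is at most (3) divided by $2R$. Fix $\varepsilon>0$. Apply Lemma 2 to the function $F$ of Lemma 6(a), and multiply the resulting proxy by $L$. This gives (3) a value of at most $L(b_*+\varepsilon)+C+Ln^{-\kappa}$, which proves the upper bound.

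For the lower bound, apply Lemma 3 to the function $u$ of Lemma 6(a). Riemann summation gives

$$\|w\|_1=(1+o(1))L,\qquad\sum_t|t|w(t)\ge(b_*-\varepsilon-o(1))L^2.$$

Normalize the positive and negative parts of $w$ to probability vectors. Mix each with the uniform distribution, giving the latter weight $3/R$. The resulting vectors $\mu'$ and $\mu$ satisfy

$$\mu'-\mu=2(1-3/R)\,w/\|w\|_1.$$

Use them for every $i$ in Lemma 5. The two experiments have total variation distance $o(1)$. In each, the conditional error rate $\tau$ has standard deviation at most $n^{-1/2}=o(h)$. Its two means differ by some $\delta\ge(b_*-\varepsilon-o(1))h$.

By the triangle inequality, the two average risks of any estimator sum to at least $\delta(1-o(1))-2n^{-1/2}$. Its maximum risk is at least half of this. Let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 2

*Part 1.* By the maximal form of Hoeffding's inequality, with probability at least $1-\alpha$,

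$$\sum_{i\le k}\{\mathbb Eg(Z_i)-g(Z_i)\}\le\|g\|_\infty\sqrt{2n\log(1/\alpha)}\qquad\text{for all }k.$$

On this event, Lemma 1 gives $V_k\le U_k$ for all $k$.

*The benchmark law.* Let $\mu_i$ be the law of $t_i$ in the benchmark, and let $B_t\sim\mathrm{Beta}(t+1,R-t+1)$. Integrating the binomial probabilities gives

$$\mu_i(\pm t)=m_i^\pm(t):=\frac{\mathbb E\phi(i/n,\pm B_t)}{R+1}\quad(t\ge1),\qquad\mu_i(0)=m_i^+(0)+m_i^-(0).$$

The quantity $(R+1)m_i^\pm(t)$ lies between $\min\phi$ and $\max\phi$. It equals $\phi(i/n,0)+o(1)$ uniformly in $i$ and $t\le h^{1/4}R$. Also

$$\sum_{t\le0}\mu_i(t)=v(i/n)+O(1/R)=v(i/n)+o(h).$$

Write $\Psi(s)=\int_0^s(v-\beta)$ and $\Lambda(s)=\int_0^s\phi(s',0)\,ds'$. Because $v$ is monotone, its Riemann sums have error $O(1/n)=o(h)$.

*Part 2.* Apply Lemma 2 to the function $F$ of Lemma 6(b), and let $D=F-\mathbb I(\cdot\le0)$. For large $R$, the resulting proxy satisfies

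$$0\le\Delta_g(t)\le(1+C/L)D(t/L).$$

It is therefore feasible, and its objective (2) is at most

$$L\int D+o(L)+CL\sqrt h\log(1/h)+R^2n^{-\kappa}.$$

Since $\varepsilon$ in Lemma 6 is arbitrary, the optimal proxy has objective at most $(\pi+o(1))L$. In particular, it satisfies $\|g\|_\infty\sqrt n=o(nh)$.

For $t>h^{1/4}R$, the weight in (2) exceeds $h^{-1/4}$. Hence, uniformly over all $i$ and $t$,

$$(R+1)m_i^\pm(t)\le\{\phi(i/n,0)+o(1)\}(1+t/\sqrt{LR}).$$

It follows that $\mathbb Eg(Z_i)\le v(i/n)+\pi h\phi(i/n,0)+o(h)$. For $k=\lceil n(s_*-xh)\rceil$, Chebyshev's inequality now gives

$$\frac{k(U_k-\beta)}{nh}\le-x\{v(s_*)-\beta\}+\pi\Lambda(s_*)+o_{\mathbb P}(1).$$

When $x>A$, the right side is negative with probability tending to one.

*Part 3.* Given $x<A$, use Lemma 6(b) to choose $u$ such that $J=\int_{-\infty}^0u$ is positive and

$$J\Lambda(s_*)>x\{v(s_*)-\beta\}.$$

Take $w$ from Lemma 3 and set

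$$\mu_i'=\mu_i+\frac{\phi(i/n,0)}{R+1}\,w.$$

These are probability vectors for large $R$. They have total mass one. For a sufficiently large fixed $C$, nonnegativity on $|t|>CL$ follows from $|w(t)|\le\min\phi/\max\phi$. On $|t|\le CL$, it follows from $\inf u>-1$ and the approximations of $w$ and $\mu_i$.

The benchmark data have the law of the experiment $(\mu_i)$ in Lemma 5. That lemma shows that the experiment $(\mu_i')$ is at total variation distance $o(1)$ from it. In the latter experiment, proposal $i$ is wrong with probability $v(i/n)+Jh\phi(i/n,0)+o(h)$. Kolmogorov's inequality gives, uniformly in $k$,

$$k(V_k-\beta)/n=\Psi(k/n)+Jh\Lambda(k/n)+o_{\mathbb P}(h).$$

For large $R$, both $\Psi$ and $\Lambda$ increase on $[s_*-xh,1]$. At the left endpoint, the right side equals

$$h\big[J\Lambda(s_*)-x\{v(s_*)-\beta\}+o_{\mathbb P}(1)\big].$$

With probability tending to one, therefore, every $k\ge n(s_*-xh)$ has $V_k>\beta$. The experiment is a mixture of faithful configurations, so a valid cutoff reaches this range with probability at most $\alpha+o(1)$. The total variation bound transfers this conclusion to the benchmark. ∎

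### Proof of Proposition 1

The upper bound follows from (3). Linear programming duality gives a vector $w$ with $wQ=0$, $\|w\|_1=1$ and $\sum|t|w(t)=D_R$. Twice its positive and negative parts define two experiments, as in Lemma 5, with identical data laws. Their error rates concentrate at values $D_R/R$ apart, which proves the lower bound.

By symmetrization, we may take $g$ even. The even proxies are spanned by the $\sigma_j$ with $j$ even, and for these $Q_t\sigma_j=\binom{|t|}j$. Substitution shows that the listed proxies attain the listed values.

Since $Q_0g=Q_1g$ for even $g$, we have $D_R\ge1/2$. For $R=5$, place the weights $(-16,20,-5,1)/42$ at $t=0,2,4,5$. They have $\ell_1$ norm one and annihilate $1$, $\binom t2$ and $\binom t4$. Their pairing with $t$ is $25/42$, so $D_5\ge25/42$. ∎

### Auxiliary lemmas

**Lemma 4.** *For each $d\ge1$, there is a polynomial $P$ of degree $d$ such that $|P|\le11d$ on $K$ and*

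$$|P(iv)|\ge\exp(2de^{-\pi/v})-11d$$

*whenever $v>0$ and $\sqrt{1+v^2}\ge1+2/d$.*

*Proof.* The function $\Phi(z)=\cot\{\pi/(2z)\}$ maps the exterior of $K$ conformally onto the exterior of the unit disc and fixes infinity. The maximum principle gives $|\Phi(z)|\le|1\pm z|$ there.

Let $P$ be the polynomial part of $\Phi^d$ at infinity. Let $\Gamma$ be the boundary of the union of the discs $|1\pm z|\le1+1/d$. It has length at most $8\pi$, and $|\Phi|^d\le e$ on it. The integral

$$\frac1{2\pi i}\oint_\Gamma\frac{\Phi(\zeta)^d}{\zeta-z}\,d\zeta$$

equals $P(z)$ inside $\Gamma$ and $P(z)-\Phi(z)^d$ outside. At distance at least $1/d$ from $\Gamma$, its modulus is at most $4ed<11d$. This applies on $K$ and at $iv$. Finally, $|\Phi(iv)|=\coth\{\pi/(2v)\}\ge\exp(2e^{-\pi/v})$. ∎

For probability vectors $\mu_1,\dots,\mu_n$, define the *experiment* $(\mu_i)$ as follows. Draw independent $t_i\sim\mu_i$. Set $\theta_i=c_i$ if $t_i>0$, and $\theta_i=-c_i$ otherwise. A uniformly chosen set of $|t_i|$ replicates reports $\theta_i$, and the others report independent fair signs. Given the $t_i$ and the chosen sets, this is a faithful configuration.

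**Lemma 5.** *Suppose that $\mu_i(t)\ge R^{-2}$ and $\|(\mu_i'-\mu_i)Q\|_1\le Cn^{-1/2-\kappa}$ for all $i$ and $t$, where $\kappa>0$. Then the data laws in the experiments $(\mu_i)$ and $(\mu_i')$ have total variation distance $o(1)$.*

*Proof.* By exchangeability of the replicates, $(Z_i)$ is sufficient. For each possible value $z$, the mass $Q_z(\{z\})$ is a central binomial probability, so it is at least $1/(R+1)$. Thus $(\mu_iQ)(\{z\})\ge R^{-2}/(R+1)$. This gives

$$\chi^2(\mu_i'Q\,\|\,\mu_iQ)\le CR^3n^{-1-2\kappa}=o(1/n).$$

Tensorization of $\chi^2$ completes the proof. ∎

**Lemma 6.** *Fix $\varepsilon>0$. In each case below, there are functions $F$ and $u$ that satisfy the hypotheses of Lemmas 2 and 3, respectively, and have the stated properties.*

**(a)** *$\sup_x|F(x)-|x||\le b_*+\varepsilon$, while $\|u\|_1=1$ and $\int|x|u(x)\,dx\ge b_*-\varepsilon$.*

**(b)** *The function $D=F-\mathbb I(\cdot\le0)$ satisfies $c\le(1+|x|)^2D(x)\le C$ and $\int D\le\pi+\varepsilon$, while $\inf u>-1$ and $\int_{-\infty}^0u\ge\pi-\varepsilon$.*

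*Proof.* We use the Paley–Wiener–Schwartz theorem: a function of polynomial growth on $\mathbb R$ has spectrum in $[-\lambda,\lambda]$ exactly when it agrees almost everywhere with an entire function of exponential type at most $\lambda$.

Suppose that $F$ has compact spectrum in $(-1,1)$ and differs from $|x|$ or $\mathbb I(x\le0)$ by an integrable function. Then the Fourier transform of $F''$ is continuous and compactly supported in $(-1,1)$. Such an $F$ satisfies the hypothesis of Lemma 2.

Write $S(x)=(\sin x/x)^2$.

*(a)* Choose a real $F_0$ of type at most one within $b_*+\varepsilon/2$ of $|x|$. Let $F_1$ be the convolution of $|x|$ with an even real Schwartz function of integral one and spectrum in $[-1,1]$. Then $F_1-|x|$ decays rapidly. Put

$$F_2(x)=F_1(x)+S(\delta x)\{F_0(x)-F_1(x)\}.$$

This function has type at most $1+2\delta$, and

$$F_2-|x|=S(\delta x)(F_0-|x|)+\{1-S(\delta x)\}(F_1-|x|).$$

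The right side is integrable, with supremum norm at most $b_*+\varepsilon/2+o(1)$ as $\delta\downarrow0$. Take $F(x)=(1+3\delta)F_2(x/(1+3\delta))$ for small $\delta$.

For $u$, suppose that $|\int|x|u|\le b\|u\|_1$ for all functions allowed in Lemma 3. The Hahn–Banach theorem gives $r$ with $\|r\|_\infty\le b$ such that $|x|-r$ annihilates all of them. Then $|x|-r$ has spectrum in $[-1,1]$, so $b\ge b_*$. The required $u$ therefore exists.

*(b)* Beurling's function $B$ is real and entire of type $2\pi$. It satisfies $0\le B(x)-\operatorname{sign}x\le2S(\pi x)$ and $\int(B-\operatorname{sign})=1$ (Vaaler, 1985). For $\lambda<1$, take

$$F(x)=\tfrac12\{1+B(-\lambda x/2\pi)\}+\delta\{S(\lambda x/2)+S(\lambda x/2+\pi/2)\}.$$

The second term is bounded below by $c(1+|x|)^{-2}$, and $\int D=\pi/\lambda+O(\delta)$. Choose $\lambda$ near one and $\delta$ small.

For $u$, let $\gamma=1+\delta$. Choose an even Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ and compact spectrum in $(-\delta,\delta)$. Let $\mathcal F_N\ge0$ be the $2\pi$-periodic Fejér kernel of mean one. For small $\xi>0$, put

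$$u(x)=(1-\delta)\chi(x)\{\mathcal F_N(\gamma(x+\xi))-1\}.$$

Its spectrum is compact and avoids $[-1,1]$, and $u\ge-(1-\delta)$. As $N\to\infty$ and then $\xi\downarrow0$,

$$\int_{-\infty}^0u\ \longrightarrow\ (1-\delta)\Big\{\frac{2\pi}\gamma\sum_{j\le0}\chi(2\pi j/\gamma)-\frac12\int\chi\Big\}=\frac{(1-\delta)\pi}\gamma.$$

The last equality uses evenness and Poisson summation. Taking $\delta$ small completes the proof. ∎
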